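\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}

\title{\bf Convergence rates for polynomial optimization\\ on products of many spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the moment-SOS hierarchy on a product of $m$ unit spheres of $\R^n$, for objectives of degree at most $d$ in each factor. Magron proved a rate in $O(1/t^2)$, where $t$ is the relaxation order, with a constant exponential in $m$. A rate in $O(1/t^4)$ has since been obtained for each fixed product. We show that convergence is governed by the scale $\Theta=m^{3/2}nd$. The relative error is at most $60(\Theta/t)^2$ for $t\ge11\Theta$. It is at most $(\Theta/t)^4$, up to a power of $\log(mn)$, once $t/\Theta$ exceeds a fixed power of $mn$. Conversely, the error can be as large as a constant times $(m^{3/2}d/t)^4$, and a constant times $(m^{3/2}d/t)^2$ for matrix polynomials. Hence the exponents of $m$, $d$ and $t$ are optimal. The upper bounds extend to products of balls and simplices, and we apply the results to optimization over quantum product states.

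\medskip\noindent{\small\textbf{Keywords.} polynomial optimization, sphere products, moment-SOS hierarchy, polynomial kernel method, noncommutative Grothendieck inequality, product states}
\end{abstract}

\section{Introduction}
Let $m,n\ge2$ and $N:=mn$, and write $x=(x_1,\dots,x_m)\in\R^N$ with blocks $x_i\in\R^n$. We consider the minimization of a polynomial $q$ over
\[
\X:=S^{n-1}\times\dots\times S^{n-1}\qquad(m\text{ factors}),
\]
and denote its extreme values on $\X$ by $q_{\min}<q_{\max}$. We say that $q$ has \emph{block degree} at most $d$ if it has degree at most $d$ in each $x_i$. This covers all polynomials of total degree $d$. It also covers multilinear forms, whose block degree is $1$ and whose total degree is $m$.

\subsection{Hierarchies of lower bounds}
The truncated quadratic module $\mathcal Q(\X)_{2t}$ consists of the polynomials $\sum_jP_j^2+\sum_ih_i(1-|x_i|^2)$ with $\deg P_j\le t$ and $\deg h_i\le2t-2$. Division by the polynomials $1-|x_i|^2$ shows that a polynomial of degree at most $2t$ belongs to it exactly when it agrees with such a sum $\sum_jP_j^2$ on $\X$. The lower bound of order $t$ and its relative error are
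\[
\lb(q,\mathcal Q(\X))_t:=\sup\{\tau: q-\tau\in\mathcal Q(\X)_{2t}\},\qquad
\err_t(q):=\frac{q_{\min}-\lb(q,\mathcal Q(\X))_t}{q_{\max}-q_{\min}}.
\]
We use the same notation for a symmetric matrix polynomial $q$ of any size. Then $q_{\min}$ and $q_{\max}$ are its extreme eigenvalues over $\X$, and $q-\tau I$ must agree on $\X$ with $\sum_jP_jP_j^T$, for vector polynomials $P_j$ of degree at most $t$.

\subsection{Related works on convergence rates}
Fang and Fawzi \cite{FF} proved a rate in $O(1/t^2)$ on one sphere, for scalar and matrix polynomials, by the polynomial kernel method. The same rate holds for Schm\"udgen-type bounds on the ball and the simplex \cite{Slot} and on the hypercube \cite{LS}. Magron \cite[Theorems 3 and 10]{Mag} treated sphere products by multiplying kernels. For $q$ of total degree $D$ and $t\ge2nD^{3/2}$, he obtained
\begin{equation}\label{eq:magron}
\err_{mt}(q)\le m2^mn^2D^3\binom{D+m}{m}\gamma(S^{n-1})_D^m\cdot\frac1{t^2},
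\end{equation}
where $\gamma(S^{n-1})_D\ge1$ bounds the projections onto spherical harmonics.

The optimal exponent of $t$ is now known to be $4$. Blomenhofer et al.\ \cite[Theorems 2.10, 2.17 and 2.19]{B+} announced, with Lean certificates, a rate in $O(1/t^4)$ on the hypercube and under a constraint qualification which covers $\X$, and a matching lower bound on the hypercube. Zhao and Gan \cite[Theorems 10.9 and 10.10]{ZG} proved that this is the sharp rate on the torus. These statements do not specify the dependence on the dimension. Zeiss and Berta \cite{ZB} obtained a quartic rate with polynomial constants for Hermitian biquadratic forms on two spheres, and also discuss multipartite states. To our knowledge, the true growth of the error with the number of factors has not been determined.

\subsection{Our contributions}
Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

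\begin{theorem}\label{th:upper}
Let $q$ have block degree at most $d$, and let $\Theta:=m^{3/2}nd$.
\begin{enumerate}
\item[(i)] If $q$ is a scalar or matrix polynomial and $t\ge11\Theta$, then $\err_t(q)\le60\,(\Theta/t)^2$.
\item[(ii)] If $q$ is a scalar polynomial and $t\ge N^C\Theta$, then
\[
\err_t(q)\le C(\log N)^C\Big(\frac{m^{3/2}nd}{t}\Big)^4 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
Let $m\ge C$, $n\ge2$ and $d\ge1$. There is a scalar polynomial $q$ of block degree at most $d$ such that, for all $t$,
\[
\err_t(q)\ge c\min\{1,m^{3/2}d/t\}^4 .
\]
If $d\ge2$, there is a matrix polynomial $q$ of block degree at most $d$ with $\err_t(q)\ge c\min\{1,m^{3/2}d/t\}^2$ for all $t$.
\end{theorem}

For fixed $n$ and large $m$, the two theorems give three conclusions.
\begin{itemize}
\item The order needed for a fixed small accuracy is $m^{3/2}d$, up to constants.
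\item The best constant in the rate $1/t^4$ is $m^6d^4$, up to a power of $\log m$.
\item For matrix polynomials, part (i) is sharp up to a constant in its whole range.
\end{itemize}
The scale $\Theta$ is smaller by a factor $\sqrt m$ than the product of the total degree $md$ and the number of variables $N$. On the bi-sphere, part (ii) replaces \eqref{eq:magron} by $C\log^C(2n)\,(nd/t)^4$.

We do not prove that the dependence on $n$ is optimal. For scalar $q$ and $11\Theta\le t\le N^C\Theta$, our upper bound is only the quadratic one.

\subsection{Outline of the proof technique}
Part (i) uses the product kernel of \cite{LS,Mag}. We estimate each factor directly in the supremum norm, so that the errors of the factors add up.

For part (ii), we start as in \cite{ZG,ZB}: we localize and replace $q$ by a Taylor polynomial, in the spirit of the Fefferman--Phong inequality \cite{FP}. Bounding the quartic term by its maximum would lose powers of $m$. We bound it instead as a bilinear form on matrices, using the noncommutative Grothendieck inequality. We then condition the pseudo-moment functional on noisy linear observations until its second and third moments are small. This adapts the conditioning technique of \cite{BRS} and ideas from stochastic localization \cite{El}. Finally, we match these moments by a true probability measure built from Gaussian polynomials of degree two.

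The lower bounds rescale a nonnegative quartic which is not a sum of squares, the type of obstruction also used in \cite{B+}. Our quartic comes from the parity instances of \cite{Gr,Sch}. Composing it with a random sign matrix produces the extra factor $\sqrt m$.

\section{Preliminaries: band-limited functions}
We write $|\cdot|$ for the Euclidean norm, and $\|S\|$, $\|S\|_F$ for the operator and Frobenius norms. For a symmetric $4$-tensor $Q$, put $Q[S,S']:=\sum Q_{abce}S_{ab}S'_{ce}$ and $Q[h^4]:=Q[hh^T,hh^T]$. The integral of $f$ against a signed measure $\nu$ is $\nu(f)$, and $\|\nu\|$ is the total variation of $\nu$.

The \emph{spectrum} of a function is the support of its Fourier transform. For a symmetric convex compact set $K$, let $\cB_K$ be the space of bounded complex functions with spectrum in $K$, with the supremum norm. By Bernstein's inequality, $v\cdot\nabla$ has norm at most $\max_{\xi\in K}|v\cdot\xi|$ on $\cB_K$.

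A signed measure $\nu$ with finite second moments is \emph{$K$-positive} if $\nu(|G|^2)\ge0$ whenever $G$ is a finite sum of products of an affine function and an element of $\cB_K$. If $K$ is the ball of radius $\Lambda$, we call $\nu$ \emph{$\Lambda$-positive}.

\begin{lemma}\label{lem:transfer}
Let $\nu_0$ be a signed measure on the unit ball of $\R^k$ which is nonnegative on squares of polynomials of degree at most $J$. Let $M\ge k$ and $R\ge2$. There is a positive measure $\omega$ with $\omega(1+|x|^4)\le\|\nu_0\|C^MR^{4-J}$ such that $\nu_0+\omega$ is $(M/R)$-positive.
\end{lemma}
\begin{proof}
Let $v_k\le(2\pi e/k)^{k/2}$ be the volume of the unit ball. Put $\Psi(x):=(\sin|x|/|x|)^{k+3}$ and $\omega_1:=v_k^{-1}\Psi^2dx$. Polar coordinates give $\omega_1(1+|x|^4)\le C$.

Let $G$ be as in the definition of $(M/R)$-positivity. Then $H:=G(R\,\cdot)\Psi$ lies in $L^2$ and has spectrum in the ball of radius $5M$. For $|x|\le1$ and complex $|\zeta|\le1$, Fourier inversion and Cauchy--Schwarz give
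\[
|H(\zeta x)|^2\le(5M/2\pi)^kv_k\,e^{10M}\|H\|_2^2\le e^{15M}\omega_1(|G(R\,\cdot)|^2).
\]
Since $|\Psi(\zeta x)|\ge0.8^{4k}$, we get $|G(R\zeta x)|^2\le A^2:=C^M\omega_1(|G(R\,\cdot)|^2)$. By Cauchy's estimates, $G$ differs on the unit ball from its Taylor polynomial of degree $J$ by at most $AR^{-J}$. Hence $\nu_0(|G|^2)\ge-3\|\nu_0\|A^2R^{-J}$. Take for $\omega$ the image of $3\|\nu_0\|C^MR^{-J}\omega_1$ under $x\mapsto Rx$.
\end{proof}

The next lemma shows that a bound on the Laplacian controls all the operators $\Delta_S:=\sum S_{ab}\partial_a\partial_b$.

\begin{lemma}\label{lem:hessian}
Let $K\subset\R^N$ be such that $\|\Delta\|\le1$ on $\cB_K$. Then $\|\Delta_S\|\le\lambda\|S\|$ on $\cB_K$ for every real symmetric $S$, where $\lambda:=C\log N$.
\end{lemma}
\begin{proof}
We may assume $0\preceq S\preceq I$. Fix a point $x$ and $f\in\cB_K$ of norm at most $1$. Consider the entire function $F(\tau):=(e^{\tau\Delta_S}f)(x)$.

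For $\tau\ge0$, the operator $e^{\tau\Delta_S}$ is a Gaussian average, and $e^{-\tau\Delta_S}=e^{\tau\Delta_{I-S}}e^{-\tau\Delta}$. Thus $|F(\tau)|\le e^{|\tau|}$ on $\R$. For complex $|\tau|\le N$, the operator $e^{\tau\Delta_S+2N\Delta}$ is convolution with a product of one-dimensional heat kernels at complex times $a_j$, where $|a_j|\le3\operatorname{Re}a_j$. This product has $L^1$ norm at most $3^{N/2}$. Multiplying by $e^{-2N\Delta}$, we get $|F(\tau)|\le e^{3N}$.

On the upper half of the disc of radius $N$, with $\tau=re^{i\vartheta}$, the function
\[
r\cos\vartheta\,(1-2\vartheta/\pi)+(2/\pi)\,r\sin\vartheta\,\log(N/r)
\]
is harmonic and nonnegative, and equals $|\tau|$ on the diameter. The harmonic measure of the arc is at most $Cr/N$. The maximum principle gives $\log|F(\tau)|\le Cr(1+\log(N/r))$, and likewise on the lower half. So $|F|\le C$ on the circle $r=1/\log N$, and $|F'(0)|\le C\log N$.
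\end{proof}

\paragraph{Observations.}
Let $\psi$ be the inverse Fourier transform of $\exp(-1/(1-\xi^2))\mathbf 1_{|\xi|<1}$, normalized in $L^2(\R)$. It is real and even, and $|\psi(y)|\le Ce^{-c\sqrt{|y|}}$. A random variable $g$ with density $\psi^2$ therefore satisfies $\|g\|_{L^k}\le Ck^2$. Put $s^2:=\E g^2$, and let $\g$ denote a vector of $N$ independent such variables.

Let $\nu$ be $K$-positive of mass one. To \emph{observe} a vector $v$ is to draw $Y$ with density $y\mapsto\nu(\psi(y-v\cdot x)^2)$, and to replace $\nu$ by its \emph{posterior}, the normalization of $\psi(Y-v\cdot x)^2\nu$. We may observe $v_1,v_2,\dots$ in succession, each chosen in view of the earlier outcomes, as long as $\sum_i[-1,1]v_i\subset K$. Indeed, all the densities are then nonnegative, and positive almost everywhere by analyticity. Each posterior is nonnegative on squares of affine functions, so its covariance is positive semidefinite.

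If $\nu'$ is the final posterior and $Y$ the list of outcomes, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E\,\nu'(\varphi(\cdot,Y))=\int\E_x\varphi(x,Y)\,d\nu(x),
\end{equation}
where under $\E_x$ we have $Y_i=v_i\cdot x+g_i$ with independent $g_i$. A \emph{copy} is the vector of outcomes obtained by observing each standard basis vector once. We use three consequences of \eqref{eq:fubini}.
\begin{itemize}
\item[(O1)] One has $\E\nu'=\nu$. Hence an observation does not increase the expected covariance. After observing $v$, the expected variance of $v\cdot x$ is at most $\E\nu'((v\cdot x-Y)^2)=s^2$.
\item[(O2)] In the expectation of a multilinear expression in $x$, any occurrence of $x$ may be replaced by a new copy.
\item[(O3)] The difference of two copies has the law of $\g-\g'$, with $\g,\g'$ independent, whatever is observed in between.
\end{itemize}

\section{Convergence rates on sphere products}
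In the proofs of the upper bounds we normalize $q_{\min}=0$ and $q_{\max}=1$.

\subsection{The quadratic rate}
We prove Theorem \ref{th:upper}(i) more generally for factors $S^{n_i-1}$ with $n_i\ge2$ and degrees $d_i\ge1$, with
\[
\Theta:=\Big(\sum_i(n_id_i)^{2/3}\Big)^{3/2}.
\]

\begin{proof}[Proof of Theorem \ref{th:upper}(i)]
Consider first one sphere $S^{n-1}$ and an integer $r\ge n$. Among the probability kernels $P(x\cdot y)^2$ with $\deg P\le r$, the largest mean of $x\cdot y$ is the top eigenvalue of the Jacobi matrix of the Gegenbauer polynomials of degrees $0,\dots,r$. Its diagonal is zero. Its off-diagonal entries $b_k$ satisfy, for $k>r/2$,
\[
4b_k^2=1-\frac{(n-2)(n-4)}{(2k+n-2)(2k+n-4)}\ge1-\frac{n^2}{r^2}.
\]
Restricting to the indices $\lfloor r/2\rfloor,\dots,r$ shows that the eigenvalue is at least $(1-n^2/r^2)\cos\frac{\pi}{r/2+2}\ge1-6n^2/r^2$. For the optimal kernel, the angle $\theta$ between $x$ and $y$ thus satisfies $\E\theta^2\le3\pi^2n^2/r^2$.

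Let $\mathbf K_i$ be the operator with this kernel on the $i$-th factor, for
\[
r=t_i:=\lfloor t(n_id_i/\Theta)^{2/3}\rfloor\ge n_i .
\]
By the Funk--Hecke formula it preserves the space of matrix polynomials with the given block degrees. It is a contraction in the supremum norm. Pair the two points at angles $\pm\theta$ on each great circle through $x_i$, and apply Bernstein's inequality to the second derivative along that circle. This gives $\|\mathbf K_i-I\|\le d_i^2\,\E\theta^2/2\le15(n_id_i/t_i)^2$. Therefore $\mathbf K:=\prod_i\mathbf K_i$ satisfies
\[
\|\mathbf K-I\|\le\sum_i\|\mathbf K_i-I\|\le\eps:=60(\Theta/t)^2\le1/2 .
\]
So $\|\mathbf K^{-1}-I\|\le2\eps$. Applying this to $q-I/2$ gives $\mathbf K^{-1}q+\eps I\succeq0$ on $\X$. The kernel of $\mathbf K$ is the square of a polynomial of degree at most $\sum_i t_i\le t$ in $x$. Hence $q+\eps I=\mathbf K(\mathbf K^{-1}q+\eps I)$ has the required representation.
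\end{proof}

\subsection{Nonnegative quartic polynomials}
In this section $Q$ is a symmetric $4$-tensor on $\R^N$ such that
\begin{equation}\label{eq:Q}
|Q[S,S']|\le\|S\|_F\|S'\|_F
\end{equation}
for all real symmetric matrices, and hence for all real matrices. The matrix slices of a symmetric $3$-tensor $\kappa$ are denoted by $\kappa_c$.

\begin{lemma}\label{lem:match}
Let $\Sigma\succ0$, let $\kappa$ be a symmetric $3$-tensor and let $0<\delta<1$. Put
\[
M:=N+\Tr\Sigma+\sum_c\|\Sigma^{-1/2}\kappa_c\Sigma^{-1/2}\|_F^2 .
\]
There is a positive measure $\tau$ of mass at most $1/4$, with first moment $0$, second moment $\preceq\Sigma/4$ and third moment $\kappa$, such that
\[
\tau(Q[h^4])\le C\log^6(M/\delta)\|\Sigma\|M+C\delta M^7,\qquad\tau(|h|^5)\le(M/\delta)^C .
\]
\end{lemma}
\begin{proof}
\emph{The building block.} Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and let
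\[
h=h_1+h_2+h_3,\qquad h_1=A_1\zeta,\quad h_2=A_2\zeta',\quad h_3=\sum_a\zeta_aB_a\zeta' .
\]
Let $C_i$ be the covariance of $h_i$, so that $C_3=\sum B_aB_a^T$, and put $C_4:=\sum B_a^TB_a$. Changing the signs of $\zeta$ and $\zeta'$ shows that $h$ is centered, with covariance $C_1+C_2+C_3$ and third moment $6\,\mathrm{Sym}\,\E[h_1\otimes h_2\otimes h_3]$. It also shows that only the terms $Q[h_i,h_i,h_j,h_j]$ contribute to $\E Q[h^4]$. We claim that
\begin{equation}\label{eq:block}
|\E Q[h^4]|\le C\max_{i\le4}\|C_i\|\cdot\max_{i\le4}\Tr C_i .
\end{equation}
We use Wick's formula and \eqref{eq:Q}. The terms with $i,j\le2$ are bounded by $3\|C_i\|_F\|C_j\|_F$. For $i\le2$ and $j=3$, conditioning on the Gaussian vector absent from $h_i$ gives the bound $\|C_i\|_F\|C_3\|_F+2\|C_i\|\Tr C_3$. For $i=j=3$, conditioning on $\zeta$ gives the bound $3\E\|GG^T\|_F^2$ with $G=\sum\zeta_aB_a$, and
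\[
\E\|GG^T\|_F^2=\Tr C_3^2+\Tr C_4^2+\sum_{a,b}\Tr\big((B_aB_b^T)^2\big)\le\Tr C_3^2+2\Tr C_4^2 .
\]
This proves \eqref{eq:block}. The measure $\tau$ will be a weighted sum of laws of such vectors. We work in an orthonormal eigenbasis $(e_a)$ of $\Sigma$, with eigenvalues $p_a$. This does not change $M$.

\emph{Entries with at least two eigenvalues below $\delta$.} For each such entry, label the indices so that $p_a\le p_b\le p_c$. Note that $|\kappa_{abc}|\le\sqrt{Mp_ap_b}$. Put $\eps:=1/(24N^3)$ and $r^2:=M/(\eps^2p_b)$. Give the weight $\eps/r^2$ to the law of
\[
r\sqrt{p_a}\,\zeta_1e_a+r\sqrt{p_b}\,\zeta'_1e_b+\frac{\kappa_{abc}}{6\eps\sqrt{p_ap_b}}\,\zeta_1\zeta_1'e_c .
\]
The resulting measure has third moment $\kappa_{abc}\,\mathrm{Sym}(e_a\otimes e_b\otimes e_c)$ and second moment $\preceq3\eps\Sigma$. Its fourth absolute moment is at most $Cp_bM/\eps$. In total, these entries use mass at most $1/8$ and second moment $\preceq\Sigma/8$. They contribute at most $C\delta M^7$ to $\tau(Q[h^4])$.

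\emph{The other entries.} Let $T$ be the tensor formed by the remaining entries $\kappa_{abc}/\sqrt{p_ap_bp_c}$, and put $R:=I+\sum_cT_c^2$. Then $\Tr(\Sigma R)\le M$ and $\|R\|\le1+3M/\delta$. Let $P_j$ be the spectral projection of $R$ on $[2^{j-1},2^j)$, for $1\le j\le J$, where $J\le C\log(M/\delta)$. Then $2^j\Tr(\Sigma P_j)\le2M$.

Split $T$ into the $J^3$ pieces $(P_{j_1}\otimes P_{j_2}\otimes P_{j_3})T$. Only the symmetrization of a piece matters, so we may order its slots to have $j_1\ge j_2\ge j_3$. Put $\beta:=4J^3$ and $r^2:=\beta^22^{j_2}$. Give the weight $1/(6r^2\beta)$ to the building block
\[
h_1=r\Sigma^{1/2}P_{j_1}\zeta,\qquad h_2=r\Sigma^{1/2}P_{j_2}\zeta',\qquad
h_3=\beta\,\Sigma^{1/2}P_{j_3}T[P_{j_1}\zeta,P_{j_2}\zeta',\cdot\,].
\]
The third moments of these measures add up to the remaining part of $\kappa$.

The Gram matrix of the piece in its $i$-th slot is $\preceq2^{j_i}P_{j_i}$. Hence, for $i\le3$,
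\[
C_i\preceq\beta^22^{\min(j_i,j_2)}\Sigma^{1/2}P_{j_i}\Sigma^{1/2}\preceq r^2\Sigma,\qquad \Tr C_i\le2\beta^2M .
\]
Also $\|C_4\|\le r^2\|\Sigma\|$ and $\Tr C_4=\Tr C_3$. Each piece thus uses mass at most $1/(2\beta)$ and second moment $\preceq\Sigma/(2\beta)$. By \eqref{eq:block} it contributes at most $C\beta\|\Sigma\|M$ to $\tau(Q[h^4])$. Summing over the pieces gives the first bound. The second holds because all coefficients of all building blocks are at most $(M/\delta)^C$.
\end{proof}

We now produce posteriors to which Lemma \ref{lem:match} applies with $M$ of order $N$, up to logarithms. Let $\ell:=\lceil21\log_2N\rceil$. Split $\R^N$ into at most $\ell$ coordinate subspaces $E_i$, and let
\begin{equation}\label{eq:K}
K:=\{\xi:\ |\xi_{E_i}|\le3\ell\sqrt{\dim E_i}\ \text{ for all }i\}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\nu$ be $K$-positive, with mass one, finite moments of all orders, mean $\mu_0$ and covariance $\Sigma_0\succ0$. Let $0<\delta<1$. There is a bounded sequence of observations, after which three more copies may be taken, with the following properties. Let $\mu,\Sigma,\kappa$ be the mean, covariance and third central moment of the posterior $\nu'$, and put $\Sigma_\delta:=\Sigma+\delta\Sigma_0$.
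\begin{enumerate}
\item[(a)] If $Y'$ is a new copy and $U:=Y'-\mu$, then $\E|U|^{2j}$ and $\E\|\Sigma\|^j$ are at most $C_jN^j$ for each $j\ge1$, where $C_j$ depends only on $j$.
\item[(b)] $\|\Sigma\|\le3s^2\ell^2$ with probability at least $1-N^{-20}$.
\item[(c)] One has $\sum_c\|\Sigma_\delta^{-1/2}\kappa_c\Sigma_\delta^{-1/2}\|_F^2\le\Gamma^2\gamma$ for random variables $\Gamma,\gamma\ge0$ with $\gamma\le2N^2$, $\E\gamma\le2N\log(2/\delta)$, and $\|\Gamma\|_{L^k}\le Ck^2$ for all $k\ge\log(N/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each $E_i$ we maintain subspaces $E_i=V_0\supseteq V_1\supseteq\dots\supseteq V_\ell$, with $V_1=0$ at the start. To \emph{clean} is to repeat the following step as long as possible: if, for some $j<\ell$, a unit vector $v\in V_j\cap V_{j+1}^\perp$ has current variance at least $3s^2$, observe $v$ and add it to $V_{j+1}$. A \emph{round} consists in observing a uniformly random coordinate and then cleaning. The observation is skipped if that coordinate has already been drawn $\ell$ times.

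The procedure is to take a copy $Y^0$, to clean, and to perform a number of rounds chosen uniformly from $\{0,\dots,N-1\}$. The vectors added to a given $V_j$ are orthonormal. So, even with $N$ rounds and three more copies, the vectors observed in $E_i$ form at most $2\ell+4$ orthonormal families. This is allowed by \eqref{eq:K}. Below, $\E'$ denotes expectation conditional on the outcome of the procedure.

(a) Put $D:=Y'-Y^0$. Then $U=D-\E'D$ and $\Sigma\preceq\E'UU^T$. Apply (O3).

(b) Consider the trace of the current covariance on $V_j$. By (O1), a step which enlarges $V_{j+1}$ lowers it by at least $2s^2$ in expectation. A step which enlarges $V_j$ raises it by at most $s^2$ in expectation, and no other step raises it. For $j=0$, its expectation after the copy $Y^0$ is at most $s^2\dim V_0$. The trace stays nonnegative, so at the end $2\,\E\dim V_{j+1}\le\E\dim V_j$.

Therefore all the spaces $V_\ell$ are zero, except with probability $N2^{-\ell}\le N^{-20}$. In that case $\R^N$ is an orthogonal sum of at most $\ell^2$ subspaces, on each of which the variance is at most $3s^2$. Since $\Sigma\succeq0$, this gives (b).

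(c) Let $\nu''$ be the posterior after one more observation $Y_c'$ of the coordinate $c$, and write $\bar x:=x-\mu$. Define
\[
S_c:=\Sigma_\delta^{-1/2}\big(\nu''(\bar x\bar x^T)+\delta\Sigma_0\big)\Sigma_\delta^{-1/2},\qquad
\gamma_c:=\E'\|S_c^{1/2}-I\|_F^2,\qquad\gamma:=\sum_c\gamma_c .
\]
Since $\E'S_c=I$, we have $\gamma_c\le2N$. By (O1) and concavity, the potential $\log\det\Sigma_\delta$ is a supermartingale. Its total decrease is at most $N\log(2/\delta)$. Observing the coordinate $c$ lowers it in expectation by at least
\[
-\E'\log\det S_c=\E'\Tr(S_c-I-\log S_c)\ge\gamma_c .
\]
Sum this over $N$ rounds. A given coordinate is drawn $\ell$ times with probability at most $1/\ell!$. Hence $\E\gamma\le N\log(2/\delta)+2N^2/\ell!\le2N\log(2/\delta)$.

By (O2) and $\E'U_c=0$,
\[
\Sigma_\delta^{-1/2}\kappa_c\Sigma_\delta^{-1/2}=\E'[U_c(S_c-I)]=\E'\big[U_c(S_c^{1/2}+I)(S_c^{1/2}-I)\big].
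\]
The inequality $\|\E AB\|_F^2\le\|\E AA^T\|\,\E\|B\|_F^2$ now gives the first claim, with
\[
\Gamma^2:=2\max_c\|\E'[U_c^2(S_c+I)]\| .
\]

It remains to bound $\Gamma$. Put $a_c:=\E'|D_c|^{2k}$ and $b_c:=\E'[|D_c|^{2k}\Tr S_c]$. For a unit vector $u$, the weight $u^TS_cu$ is nonnegative and has mean one. Jensen's inequality therefore gives $\Gamma^2\le C\max_c(a_c+b_c)^{1/k}$. Let $\chi(x):=|\Sigma_0^{-1/2}(x-\mu_0)|^2$, so that $\nu(\chi)=N$. Then
\[
\Tr S_c\le N+2\delta^{-1}\big(\nu''(\chi)+\nu'(\chi)\big).
\]
By \eqref{eq:fubini}, we have $\E a_c\le(Ck^2)^{2k}$, $\E[|D_c|^{2k}\nu''(\chi)]=N\,\E a_c$ and $\E\nu'(\chi)=N$. Cauchy--Schwarz yields $\E(a_c+b_c)^{1/2}\le C(N/\delta)^{1/2}(Ck^2)^k$. Summing over $c$ and using $N/\delta\le e^k$, we get $\E\Gamma^k\le(Ck^2)^k$.
\end{proof}

\begin{proposition}\label{prop:quartic}
Let $p$ be a polynomial of degree at most $4$ whose fourth derivative $Q$ satisfies \eqref{eq:Q}. Assume that $p(x)\ge-\eta|x|^5$ on $\R^N$, where $\eta\ge0$. Let $\nu$ be $K$-positive, with mass one and finite moments of all orders. Let $Y$ be a copy and put $r_0:=1+(\E|Y|^5)^{1/5}$. Then
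\[
\nu(p)\ge-CN\log^C(Nr_0)-\eta\,(Nr_0)^C .
\]
\end{proposition}
\begin{proof}
Convolving $\nu$ with a small Gaussian and passing to the limit, we may assume $\Sigma_0\succ0$. Put $\delta:=(Nr_0)^{-30}$, so that $\delta\Sigma_0\preceq I$. A bar over a measure denotes convolution with the centered Gaussian of covariance $\delta\Sigma_0$. Define
\[
p_\delta(x):=(1+\delta)^{-3}p\big(\mu_0+(1+\delta)(x-\mu_0)\big)+\big(1-(1+\delta)^{-3}\big)p(\mu_0).
\]
Then $p_\delta\ge-C\eta(r_0+|x|)^5$, and the fourth derivative of $p_\delta$ is $(1+\delta)Q$. In the Taylor expansions at $\mu_0$, the terms of order at most three in $\bar\nu(p_\delta)$ and $\nu(p)$ coincide. By (O2), the quartic terms differ by at most $C\delta r_0^4\le C$. So it suffices to bound $\bar\nu(p_\delta)=\E\bar\nu'(p_\delta)$, with $\nu'$ given by Lemma \ref{lem:local}.

Fix $\nu'$, and put $\bar x:=x-\mu$ and $u:=(\E'|U|^6)^{1/6}$. We build a centered probability measure $\tau=\tau_1+\tau_2+\tau_3$ with covariance $\Sigma_\delta$ and third moment $\kappa$.
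\begin{itemize}
\item The measure $\tau_1$ and the number $M$ come from Lemma \ref{lem:match}, applied to $\Sigma_\delta$ and $\kappa$.
\item Let $P$ be the spectral projection of $\Sigma_\delta$ on $[\delta,\infty)$, and let $\beta^2:=4(1+s^2/\delta)$. The measure $\tau_2$ is $\beta^{-4}$ times the conditional law of $\pm\beta PU$, with an independent random sign. Its mass is at most $1/4$, and its second moment is $\beta^{-2}P(\Sigma+s^2I)P\preceq\Sigma_\delta/4$.
\item The measure $\tau_3$ is a multiple of a centered Gaussian law which supplies the remaining mass and covariance. It satisfies $|\tau_3(Q[h^4])|\le C\|\Sigma_\delta\|M$.
\end{itemize}
Since the moments of order at most three agree,
\[
\bar\nu'(p_\delta)=\tau\big(p_\delta(\mu+h)\big)+\frac{1+\delta}{24}\Big(\bar\nu'(Q[\bar x^4])-\tau(Q[h^4])\Big).
\]

The role of $\tau_2$ is to cancel $\bar\nu'(Q[\bar x^4])$, for which we have no good bound. Indeed, \eqref{eq:fubini} gives
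\[
\tau_2(Q[h^4])=\nu'(Q[(P\bar x)^4])+6s^2Q[P\Sigma P,P]+\E Q[(P\g)^4].
\]
By \eqref{eq:Q} and the independence of the coordinates of $\g$, the last two terms are at most $CN(1+\|\Sigma\|)$ in absolute value. Next, $Q[\bar x^4]-Q[(P\bar x)^4]$ is a sum of four multilinear terms, each with one argument $(I-P)\bar x$. Replace $x$ in the other three arguments by new copies. The remaining argument becomes a posterior mean, whose mean square is at most $\Tr((I-P)\Sigma)\le N\delta$. So the $\nu'$-integral of this difference is at most $4\sqrt{N\delta}\,u^3$ in absolute value. Finally, $\bar\nu'(Q[\bar x^4])$ and $\nu'(Q[\bar x^4])$ differ by at most $9\|\Sigma_\delta\|_F^2$. Altogether,
\begin{align*}
-\bar\nu'(p_\delta)\le{}&C\log^6(M/\delta)(1+\|\Sigma\|)M+C\delta M^7+C\sqrt{N\delta}\,u^3\\
&+C\eta\big((r_0+|\mu|)^5+(M/\delta)^C+\delta^{-1/2}u^5\big).
\end{align*}

We take expectations, using $M\le N(2+\|\Sigma\|)+\Gamma^2\gamma$. Lemma \ref{lem:local} gives $\|M\|_{L^j}\le C_jN^3\log^4(Nr_0)$ for each $j$. Also $\E|\mu|^5\le r_0^5$, since $\mu=\E'Y'$. So the second and third terms contribute at most $C$, and the last at most $\eta(Nr_0)^C$.

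Outside an event of probability $2N^{-20}$, both $\|\Sigma\|$ and $\Gamma$ are at most $C\log^2(Nr_0)$. There the first term is at most $C\log^C(Nr_0)(N+\gamma)$, whose expectation is at most $CN\log^C(Nr_0)$. On the exceptional event, we bound the first term by $C\log^6(1/\delta)M^3$. By Cauchy--Schwarz this contributes at most $C\log^C(Nr_0)$.
\end{proof}

\subsection{The quartic rate}
We need the noncommutative Grothendieck inequality of Pisier and Haagerup, in the form of \cite{Ha}. If $V$ is a bilinear form on complex $N\times N$ matrices with $|V(a,b)|\le\|a\|\|b\|$, then there are states $\phi_1,\dots,\phi_4$ such that
\[
|V(a,b)|^2\le\big(\phi_1(a^*a)+\phi_2(aa^*)\big)\big(\phi_3(b^*b)+\phi_4(bb^*)\big).
\]

\begin{proof}[Proof of Theorem \ref{th:upper}(ii)]
\emph{Step 1: duality.} Let $\mathcal P_t$ be the space of restrictions to $\X$ of polynomials of degree at most $t$, with the $L^2$ norm of the uniform probability measure. By rotation invariance, the squares of any orthonormal basis add up to the constant $\dim\mathcal P_t\le\binom{N+t}{t}\le4^t$. So a linear functional $L$ on $\mathcal P_{2t}$ which is nonnegative on squares satisfies $L(P^2)\le4^tL(1)\|P\|_2^2$ for $P\in\mathcal P_t$.

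In particular, $1$ is interior to the cone of sums of squares. Hence $\lb(q,\mathcal Q(\X))_t$ is the infimum of $L(q)$ over such $L$ with $L(1)=1$. Fix one of them. On $\mathcal P_t$ it is represented by a signed measure $\nu_0$ on $\X$ with $\|\nu_0\|\le2^t$.

Apply Lemma \ref{lem:transfer} on $\X/\sqrt m$, with $M=t$, $J=\lfloor t/2\rfloor$ and a large absolute constant $R$. We obtain $\omega\ge0$ of mass at most $2^{-t}$ such that $\nu_0+\omega$ is $t/(R\sqrt m)$-positive.

\emph{Step 2: a band-limited extension of $q$.} Without changing $q$ on $\X$ or raising its degrees, we may take it harmonic in each block. Then $0\le q\le1$ on the product of the unit balls. The map $\Phi(y):=y\sin(\pi|y|/2)/|y|$ sends $\R^n$ into the unit ball and fixes the sphere pointwise. By the Paley--Wiener theorem, its coordinates have spectrum in the ball of radius $\pi/2$. Thus
\[
f_0(x):=q(\Phi(x_1),\dots,\Phi(x_m))
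\]
takes values in $[0,1]$, equals $q$ on $\X$, and has spectrum in $\{\max_i|\xi_i|\le2d\}$. On functions with this spectrum, $\|\Delta\|\le4d^2N$.

Put $f(x):=f_0(x/(2d\sqrt N))$. Then $f$ has spectrum in the unit ball, and Lemma \ref{lem:hessian} applies to it. Let $\nu$ be the normalized image of $\nu_0+\omega$ under $x\mapsto2d\sqrt Nx$. It is $(8\ell\sqrt N/\sigma)$-positive, where
\[
\sigma:=16R\ell\,\Theta/t .
\]
By the assumption on $t$, we may take $\sigma$ below any fixed negative power of $N$. Since $\omega$ has mass at most $2^{-t}\le Ct^{-4}$, it suffices to show that
\begin{equation}\label{eq:goal}
\nu(f)\ge-C(\log N)^C\sigma^4 .
\end{equation}

\emph{Step 3: Taylor expansion.} Observe the basis vectors divided by $\sigma$, and let $Z$ be $\sigma$ times the vector of outcomes. In the notation of \eqref{eq:fubini}, $Z=x+\sigma\g$. Let $\nu_z$ be the posterior given $Z=z$, and let $f_z$ be the Taylor polynomial of $f$ of degree $4$ at $z$. Then
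\[
\nu(f)=\E\,\nu_Z(f_Z)+\nu(r),\qquad r(x):=f(x)-\E f_{x+\sigma\g}(x).
\]
The function $r$ has spectrum in the unit ball, and $|r|\le CN^{5/2}\sigma^5$ by Bernstein's inequality. On functions with this spectrum, the operator $\mathbf KF:=\E F(\cdot+\sigma\g)$ satisfies $\|\mathbf K-I\|\le\sigma\E|\g|\le1/2$. Hence
\[
|\nu(r)|=|\E(\mathbf K^{-1}r)(Z)|\le CN^{5/2}\sigma^5\le\sigma^4 .
\]

\emph{Step 4: a change of variables.} Fix $z$, and let $Q_z$ be the fourth derivative of $f$ at $z$. By Lemma \ref{lem:hessian},
\[
|Q_z[S,S']|=|\Delta_S\Delta_{S'}f(z)|\le\lambda^2\|S\|\|S'\|
\]
for real symmetric matrices. The complex bilinear extension of $Q_z$ has norm at most $4\lambda^2$. Apply the noncommutative Grothendieck inequality to it. Let $\rho$ be the real part of the average of the four density matrices, and put $W:=I+N\rho$. Then $W\succeq I$ and $\Tr W=2N$. Moreover,
\[
|Q_z[S,S']|^2\le(16\lambda^2)^2\Tr(\rho S^2)\Tr(\rho S'^2),\qquad
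N\Tr(\rho S^2)\le\|W^{1/2}SW^{1/2}\|_F^2 .
\]
It follows that the polynomial
\[
p(y):=\frac{N}{16\lambda^2\sigma^4}\,f_z(z+\sigma W^{-1/2}y)
\]
satisfies \eqref{eq:Q}. Since $f\ge0$, it also satisfies $p(y)\ge-N\sigma|y|^5$.

Use an eigenbasis of $W$ as coordinates, and let $E_i$ be the spectral subspace of $W$ for $[2^{i-1},2^i)$. Every $\xi$ in the set $K$ of \eqref{eq:K} has $|W^{1/2}\xi|^2\le18\ell^2\Tr W=36\ell^2N$. The measure $\nu_z$ is $(7\ell\sqrt N/\sigma)$-positive, so its image in the variable $y$ is $K$-positive. Proposition \ref{prop:quartic} gives
\[
\nu_z(f_z)\ge-C\lambda^2\sigma^4\big(\log^C(Nr_0)+\sigma(Nr_0)^C\big).
\]

To bound $r_0$, take a copy $Y$ in the variable $y$, and also repeat the observation of Step 3 to get $Z'$. By \eqref{eq:fubini}, the vector $Y-W^{1/2}(Z'-z)/\sigma$ has the law of $\g-W^{1/2}\g'$, each noise vector being written in its own basis. Therefore
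\[
r_0\le CN+C\sqrt N\,\sigma^{-1}\,\E\big[|Z'-Z|^5\bigm|Z=z\big]^{1/5}.
\]
As in (O3), the right side, viewed as a function of $Z$, has $L^j$ norm at most $C_jN$ for each $j$. Averaging over $Z$ proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
If $q$ has total degree $d$, as in \cite{Mag}, then part (ii) holds with $mnd$ in place of $m^{3/2}nd$. Indeed, $f_0$ then has spectrum in $\{\sum_i|\xi_i|\le2d\}$. The Laplacian is the average of $(v\cdot\nabla)^2$ over $v\in\{\pm1\}^N$, so $\|\Delta\|\le4d^2n$. One dilates by $2d\sqrt n$ in Step 2, and the rest of the proof is unchanged.
\end{remark}

\subsection{Optimality of the rates}
We use the theorem of Grigoriev and Schoenebeck \cite{Gr,Sch} on random parity instances. For $k\ge C$, there is a family of quadruples $\alpha$ of distinct indices in $\{1,\dots,k\}$, with signs $b_\alpha$, which has the following properties. Write $x_\alpha:=x_{\alpha_1}x_{\alpha_2}x_{\alpha_3}x_{\alpha_4}$.
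\begin{itemize}
\item One has $|\avg_\alpha b_\alpha x_\alpha|\le1/2$ on $\{\pm1\}^k$.
\item There is a signed measure $\nu_0$ of mass one on $\{\pm1\}^k$, nonnegative on squares of polynomials of degree at most $ck$, with $\nu_0(x_\alpha)=b_\alpha$ for all $\alpha$. All its moments lie in $\{0,\pm1\}$, so that $\|\nu_0\|\le2^k$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: a nonnegative biquadratic form.} Let $\pi$ be the average of the uniform law on $\{1,\dots,k\}$ and the law of a random entry of a random $\alpha$. For $u,v\in\R^k$, put $w_j:=u_jv_j$ and $\bar w:=\sum_j\pi_jw_j$. Define
\begin{align*}
D_{ab}&:=(u_av_b-u_bv_a)^2+(w_a-\bar w)^2+(w_b-\bar w)^2,\\
B(u,v)&:=\tfrac34\bar w^2+\avg_\alpha\big(60D_{\alpha_1\alpha_2}+60D_{\alpha_3\alpha_4}-b_\alpha u_{\alpha_1}v_{\alpha_2}u_{\alpha_3}v_{\alpha_4}\big).
\end{align*}
Clearly $\nu_0(B(x,x))=-1/4$ and $B(u,v)\le C\|u\|_\infty^2\sum_j\pi_jv_j^2$.

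To see that $B\ge0$, we may assume $\bar w\ge0$. Let $z_j\in\{\pm1\}$ be the sign of $u_j$. The number $\sqrt{|w_aw_b|}$ lies between $|u_av_b|$ and $|u_bv_a|$, and also between $|w_a|$ and $|w_b|$. If $w_b>0$, then $u_av_b=z_az_b|u_av_b|$. Otherwise $\bar w\le|w_b-\bar w|$. In both cases, $\eps_{ab}:=u_av_b-z_az_b\bar w$ satisfies
\[
|\eps_{ab}|\le|u_av_b-u_bv_a|+3|w_a-\bar w|+3|w_b-\bar w|,
\]
so $\eps_{ab}^2\le19D_{ab}$. The first property of the instance, applied at $z$, gives
\[
\Big|\avg_\alpha b_\alpha u_{\alpha_1}v_{\alpha_2}u_{\alpha_3}v_{\alpha_4}\Big|\le\tfrac34\bar w^2+3\avg_\alpha\big(\eps_{\alpha_1\alpha_2}^2+\eps_{\alpha_3\alpha_4}^2\big).
\]
Hence $B\ge0$.

\emph{Step 2: an obstruction on the torus.} For angles $\phi\in\R^k$, let $\sin\phi$ be taken entrywise. Define $P(\phi):=B(\sin\phi,\sin\phi)$. Define a symmetric matrix $F(\phi)$ by $y^TF(\phi)y=B(\sin\phi,v)$, where $y_j=\sqrt{\pi_j}v_j$. Then $0\le P\le C$ and $0\preceq F\preceq CI$, and both vanish at $0$.

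Apply Lemma \ref{lem:transfer} on $\{\pm1\}^k/\sqrt k$, with $M=k$ and a large absolute constant $R$. We obtain a $(\sqrt k/R)$-positive measure $\nu=\nu_0+\omega$, with $\omega(1+|x|^4)$ below any prescribed absolute constant.

Suppose that $P+\eps=\sum|V|^2$, where the $V$ are trigonometric polynomials whose frequencies have Euclidean norm at most $\Lambda$. Substitute $\phi=\sigma x$ with $\sigma:=\min\{1,\sqrt k/(R\Lambda)\}$, and integrate against $\nu$. This gives
\[
0\le-\tfrac14\sin^4\sigma+C\sigma^4\omega(|x|^4)+\eps\,\nu(1),\qquad\text{so}\qquad\eps\ge c\sigma^4 .
\]
If instead $F+\eps I=\sum VV^*$, we first evaluate this form at $y_j=\sqrt{\pi_j}x_j$. The same computation then gives $\eps\ge c\sigma^2$.

\emph{Step 3: reduction to degree one.} Write $B(u,u)=\sum c_\beta u_{\beta_1}u_{\beta_2}u_{\beta_3}u_{\beta_4}$ with $\sum|c_\beta|\le C$. Let $\tilde B$ be the associated symmetric $4$-linear form. For four vectors of angles $\phi^1,\dots,\phi^4$, put
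\[
\tilde P:=\tilde B(\sin\phi^1,\dots,\sin\phi^4)+C_1\sum_\beta|c_\beta|\sum_{j\in\beta}\sum_{l<l'}\big(1-\cos(\phi_j^l-\phi_j^{l'})\big).
\]
Expand each symmetrized monomial around the mean $\bar u$ of the four vectors $\sin\phi^l$. The terms of first order cancel by symmetry. For a large absolute constant $C_1$, those of higher order are dominated by the second sum. Hence $0\le B(\bar u,\bar u)\le\tilde P\le C$. Moreover $\tilde P(\phi,\phi,\phi,\phi)=P(\phi)$, and the frequency of each term of $\tilde P$ in $\phi^l$ is zero or a signed basis vector.

\emph{Step 4: embedding.} Let $m':=\lfloor m/4\rfloor$ and $k:=\lfloor cm\rfloor$, with $c$ small. There is a matrix $H\in\{\pm1\}^{k\times m'}$ such that
\begin{equation}\label{eq:kashin}
\|H^T\eta\|_1\ge cm|\eta|\qquad\text{for all }\eta\in\R^k .
\end{equation}
This is the standard embedding of $\ell_2$ into $\ell_1$ by random signs. For a fixed unit vector $\eta$, the Paley--Zygmund and Chernoff inequalities give \eqref{eq:kashin} with probability $1-e^{-cm}$. A net and the bound $\|H\|\le C\sqrt m$ extend it to all $\eta$.

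Take four disjoint groups $\theta^1,\dots,\theta^4$ of $m'$ angles among $\theta_1,\dots,\theta_m$. Substitute $\phi^l=dH\theta^l$ in $\tilde P$, and write this substitution as $(\phi^l)_l=\mathbf H\theta$. The result has degree at most $d$ in each $\theta_i$. Replacing $e^{\pm\mathrm ij\theta_i}$ by $(x_{i,1}\pm\mathrm ix_{i,2})^j$ gives a real polynomial $q$ of block degree at most $d$. By the maximum principle on the disc, $q_{\min}=0$ and $q_{\max}\le C$.

Suppose that $q+\eps\in\mathcal Q(\X)_{2t}$. Restrict the certificate to $x_i=(\cos\theta_i,\sin\theta_i,0,\dots,0)$. We obtain squares of trigonometric polynomials whose frequencies satisfy $\|\xi\|_1\le t$. Split each of these polynomials according to the cosets of the lattice $\mathbf H^T\mathbb Z^{4k}$. Keeping only the frequencies of the identity which lie in this lattice removes all cross terms. Each remaining square is $|V(\mathbf H\theta)|^2$, where the frequencies of $V$ satisfy $\|\mathbf H^T\eta\|_1\le2t$. By \eqref{eq:kashin}, they have $|\eta|\le Ct/(md)$.

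Since $\mathbf H$ is surjective, $\tilde P+\eps=\sum|V|^2$. Restrict to the diagonal and apply Step 2 with $\Lambda=Ct/(md)$. This gives $\eps\ge c\min\{1,m^{3/2}d/t\}^4$. For the matrix statement, apply the same argument to $F(\lfloor d/2\rfloor H\theta^1)$, which has degree at most $d$ in each angle.
\end{proof}

\subsection{Extension to products of distinct sets}
\begin{corollary}
Replace any of the factors of $\X$ by the unit ball or the standard simplex of $\R^{n-1}$. Then Theorem \ref{th:upper} holds for the Schm\"udgen-type hierarchy, with $2d$ in place of $d$. In particular, it holds for $[-1,1]^m$ with $n=2$.
\end{corollary}
\begin{proof}
The ball is the image of $S^{n-1}$ under the map which forgets the last coordinate. The simplex is its image under the map which also squares the other coordinates. Pull $q$ back along these maps and apply Theorem \ref{th:upper}. Then average the certificate over the changes of sign of the forgotten and the squared coordinates. Each square splits into terms of the form (a product of squares of such coordinates) times (the square of an invariant polynomial). The squares of these coordinates are the defining polynomials of the balls and simplices. This gives a certificate in the preordering, with no increase of degree.
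\end{proof}

\section{Application to product states}
Let $H$ be a Hermitian operator on $m$ qubits, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The energy of the pure product state with Bloch vectors $x_1,\dots,x_m\in S^2$ is
\[
q_H(x):=\Tr\Big(H\bigotimes_{i=1}^m\tfrac12(I+x_{i,1}\sigma_1+x_{i,2}\sigma_2+x_{i,3}\sigma_3)\Big).
\]
Its minimum is the least energy of a fully separable state. Let $t(m,\eps)$ be the least order $t$ such that $\err_t(q_H)\le\eps$ for all nonscalar $H$.

\begin{corollary}
For $m\ge C$ and $0<\eps\le c$,
\[
c\,m^{3/2}\eps^{-1/4}\le t(m,\eps)\le C\,m^{3/2}\eps^{-1/2}.
\]
If $\eps\le m^{-C}$, then $t(m,\eps)\le C(\log m)^Cm^{3/2}\eps^{-1/4}$.
\end{corollary}
\begin{proof}
Expanding $H$ in tensor products of $I,\sigma_1,\sigma_2,\sigma_3$ shows that the $q_H$ are exactly the real polynomials of block degree at most $1$. Apply Theorems \ref{th:upper} and \ref{th:lower} with $n=3$ and $d=1$.
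\end{proof}

\section{Concluding remarks}
For spheres of fixed dimension, the worst-case error starts to decrease at order $m^{3/2}d$. The same scale gives the constant of the quartic rate, up to logarithmic factors.

Three questions remain. The first is whether Theorem \ref{th:upper}(ii) holds as soon as $t\ge\Theta(\log N)^C$. Our proof needs the larger threshold only to discard the Taylor remainder of order five. The second is whether the logarithmic factor can be removed. The third is whether Theorem \ref{th:lower} holds with $m^{3/2}nd$ in place of $m^{3/2}d$.

\end{document}
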